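\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\nbf}{\mathbf{n}}
\newcommand{\n}{\widehat{\mathbf{n}}}
\newcommand{\ibf}{\mathbf{i}}
\newcommand{\jbf}{\mathbf{j}}
\newcommand{\kbf}{\mathbf{k}}
\newcommand{\In}{\mathcal{I}_{\mathbf{n}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\law}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Kernel quantile estimation for spatial processes:\\ a short proof of consistency and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Dabo-Niang and Thiam on the kernel conditional quantile estimator for mixing random fields. The uniform almost sure rate and the asymptotic normality both follow from one elementary integration by parts inequality, applied to two test functions. No block decomposition, coupling or Bernstein inequality is needed. We also show that the limiting variance originally stated can fail when neighboring sites carry tied observations, and we determine exactly when it is correct.
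\end{abstract}

\section{Introduction}

Consider a random vector $(X,Y)$ of $\R^d\times\R$ with density $f(x,y)$, and let $g$ be the density of $X$. Write $F(\cdot|x)$ and $f(\cdot|x)$ for the distribution function and the density of $Y$ given $X=x$. For $0<p<1$, the conditional quantile $\mu_p(x)$ solves $F(y|x)=p$. The problem is to estimate it from dependent observations on a lattice.

Kernel estimation on mixing random fields was developed for densities by Tran \cite{tran} and Carbon et al.\ \cite{carbon}, and for regression by Biau and Cadre \cite{biau}. For conditional quantiles, Dabo-Niang and Thiam \cite{DT} state a uniform almost sure rate for the estimator of $F$, the uniform consistency of the quantile estimator, and its asymptotic normality; see also Ould Abdi et al.\ \cite{abdi}. The rate in \cite{DT} is obtained from $2^N$ families of blocks, a coupling lemma and Bernstein's inequality. The normality relies on the central limit argument of \cite{tran}, which is a second block construction, together with a linearization of a ratio and the uniform consistency of a conditional density estimator.

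The closest argument without blocks that we know is due to El Machkouri \cite{elm}, who applies Lindeberg's method to the density estimator. He needs a slower mixing rate and weaker bandwidth conditions. However, his argument gives no uniform rate, and it uses a mixing coefficient that condition \eqref{mix2} below does not control. Exponential inequalities for dependent sums are usually established separately, as in Delyon \cite{delyon} and Valenzuela-Dom\'{\i}nguez et al.\ \cite{vkf}.

In this paper, the three theorems of \cite{DT} are derived from one estimate of the form $\E[TG(T)]\approx v\,\E G'(T)$, where $T$ is a centered kernel sum and $G$ is bounded (Lemma \ref{stein}). A logistic function $G$ gives the tail bound, and a complex exponential gives the normal limit. The only fact about mixing that we quote is the covariance inequality for bounded variables.

Estimates of this form go back to Stein \cite{stein}. Their use with characteristic functions is due to Tikhomirov \cite{tikh} and, for random fields, Bolthausen \cite{bolt}. The two nested neighborhoods in our proof are standard under local dependence (Chen and Shao \cite{chen}), and a radius of the same order appears in \cite{elm}. Deducing concentration from a Stein identity is an idea of Chatterjee \cite{chat}; see also Barbour et al.\ \cite{brw}. We pass to quantiles by the monotonicity argument that is classical for sample quantiles (Serfling \cite[Section 2.3.3]{serf}). What we add is the choice of a \emph{bounded} test function for the tail. This keeps the mixing error additive, so that one lemma serves both purposes.

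Section 2 recalls the estimator, and Section 3 contains the hypotheses and the results. Section 4 shows that two statements of \cite{DT} need the corrections made here. The proofs are in Section 5.

\section{Kernel estimator of the conditional quantile}

Let $(X_\ibf,Y_\ibf)$, $\ibf\in(\mathbb{N}^*)^N$, be a strictly stationary field whose marginal law is that of $(X,Y)$. It is observed on $\In=\prod_{k=1}^N\{1,\dots,n_k\}$, which has $\n=n_1\cdots n_N$ sites. Limits are taken as $\min_k n_k\to\infty$. Let $K$ and $w$ be probability densities on $\R^d$ and $\R$, let $K_1$ be the distribution function of $w$, and let $h=h(\nbf)\to0$ be a bandwidth. Put
\[
\psi_\nbf(x,y)=\frac1{\n h^d}\sum_{\ibf\in\In}K\Big(\frac{x-X_\ibf}h\Big)K_1\Big(\frac{y-Y_\ibf}h\Big),\qquad g_\nbf(x)=\psi_\nbf(x,+\infty).
\]
These estimate $\psi(x,y)=g(x)F(y|x)$ and $g(x)=\psi(x,+\infty)$. If $g_\nbf(x)>0$, then $F_\nbf(y|x)=\psi_\nbf(x,y)/g_\nbf(x)$ is a continuous distribution function in $y$, and $\mu_{p,\nbf}(x)$ denotes any measurably chosen root of $F_\nbf(y|x)=p$. If $g_\nbf(x)=0$, both are set to $0$.

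\section{Main results}

For a finite set of sites $E$, let $\mathcal B(E)$ be the $\sigma$-field generated by the observations in $E$. With $\mathrm{dist}$ the Euclidean distance, the mixing condition is
\[
\sup_{A\in\mathcal B(E),\,B\in\mathcal B(E')}|\Pb(A\cap B)-\Pb(A)\Pb(B)|\le\phi(\mathrm{Card}\,E,\mathrm{Card}\,E')\,\chi(\mathrm{dist}(E,E')).
\]
Here $\chi$ is nonincreasing with $\chi(t)=O(t^{-\beta})$. The function $\phi$ is symmetric and nondecreasing in each variable, and it satisfies one of
\begin{align}
\phi(k,l)&\le C\min(k,l),\label{mix1}\\
\phi(k,l)&\le C(k+l+1)^\kappa\quad\text{for some }\kappa\ge1.\label{mix2}
\end{align}
Fix compact sets $S\subset\R^d$ and $\mathcal V\subset\R$. Let $\Omega_\nbf=\sqrt{\log\n/(\n h^d)}$, let $u(\nbf)=\prod_k(\log n_k)(\log\log n_k)^{1+\varepsilon}$ for some $\varepsilon>0$, and let
\begin{align*}
\theta_1&=\frac{N(d+1)(d+2)+(d+1)\beta}{\beta-N(d+5)},&\theta_2&=\frac{N(d+2)-\beta}{\beta-N(d+5)},\\
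\theta_3&=\frac{N(d^2+4d+2)+(d+1)\beta}{\beta-N(d+4+2\kappa)},&\theta_4&=\frac{N(d+1)-\beta}{\beta-N(d+4+2\kappa)}.
\end{align*}
The hypotheses below keep the numbering of \cite{DT}. We omit the parts that are not needed.
\begin{description}
\item[(A1)] $f$ is continuous, $g$ is Lipschitz, and $g>0$ on $S$.
\item[(A2)] For some $D\ge0$ and $C$, each pair $(X_\ibf,X_\jbf)$ with $\|\ibf-\jbf\|>D$ has a density $g_{\ibf,\jbf}$ such that $|g_{\ibf,\jbf}(x,x')-g(x)g(x')|\le C$ for all $x,x'$.
\item[(A3)] $f$ and its first partial derivatives are bounded, and $x\mapsto F(y|x)$ is of class $C^2$.
\item[(A4)] $y\mapsto F(y|x)$ is of class $C^2$.
\item[(A5), (A6)] The densities $K$ and $w$ are symmetric, Lipschitz and compactly supported.
\item[(A7)] $\n h^{d+2}/\log\n\to0$.
\item[(A8)] For each $\epsilon>0$ there is $\eta>0$ such that every $r:S\to\R$ with $\sup_S|F(r(x)|x)-p|<\eta$ satisfies $\sup_S|r-\mu_p|<\epsilon$.
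\item[(A9)] $\beta>N(d+5)$ and $\n h^{\theta_1}(\log\n)^{\theta_2}u(\nbf)^{-2N/(\beta-N(d+5))}\to\infty$.
\item[(A10)] $\beta>N(d+4+2\kappa)$ and $\n h^{\theta_3}(\log\n)^{\theta_4}u(\nbf)^{-2N/(\beta-N(d+4+2\kappa))}\to\infty$.
\end{description}

\noindent\textbf{Comments on the hypotheses.} As in \cite{DT}, we assume throughout either \eqref{mix1} with (A9), or \eqref{mix2} with (A10). The lower bounds on $\beta$ are implicit in the list of \cite{DT} and explicit in the proof of their Lemma 5. Their further conditions (C1) and (C2), which govern block sizes, will not be used.

\begin{theo}\label{rate}
Under (A1)--(A7),
\[
\sup_{y\in\mathcal V}\sup_{x\in S}|F_\nbf(y|x)-F(y|x)|=O(\Omega_\nbf)\quad\text{a.s.}
\]
\end{theo}

\begin{theo}\label{cons}
Under (A1)--(A8), $\sup_{x\in S}|\mu_{p,\nbf}(x)-\mu_p(x)|\to0$ a.s.
\end{theo}

\begin{cor}\label{l1}
Suppose (A1)--(A8) and $\E Y^2<\infty$. For any random point $X^*$ of $\R^d$, which may depend on $\nbf$ and on the data,
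\[
\E\big[|\mu_{p,\nbf}(X^*)-\mu_p(X^*)|\,\one_{\{X^*\in S\}}\big]\to0.
\]
\end{cor}

Corollary 1 of \cite{DT} concerns $X^*=X_\nbf$. It has no moment condition, but without one the expectation need not exist (Section 4).

For the asymptotic normality, fix $x\in S$ and set
\[
U_\ibf=K\Big(\frac{x-X_\ibf}h\Big)\big(\one_{\{Y_\ibf\le\mu_p(x)\}}-p\big),\qquad
\sigma^2=\frac{p(1-p)}{g(x)}\int K^2,\qquad
\rho_\nbf=\frac1{g(x)^2h^d}\sum_{0<\|\kbf\|\le D}\E\,U_\ibf U_{\ibf+\kbf}.
\]
By stationarity, $\rho_\nbf$ is the same for all $\ibf$ with coordinates larger than $D$. It involves only the finitely many lags on which (A2) says nothing.

\begin{theo}\label{clt}
Suppose (A1)--(A7) and $f(\mu_p(x)|x)>0$. If $\rho_\nbf\to\rho$, then
\begin{equation}\label{limit}
\sqrt{\n h^d}\,\big(\mu_{p,\nbf}(x)-\mu_p(x)\big)\law\mathcal N\Big(0,\frac{\sigma^2+\rho}{f(\mu_p(x)|x)^2}\Big).
\end{equation}
Conversely, \eqref{limit} implies $\rho_\nbf\to\rho$. In particular, if (A2) holds for all pairs of distinct sites, then $\rho_\nbf=0$ and \eqref{limit} holds with $\rho=0$.
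\end{theo}

Theorem 3 of \cite{DT} asserts \eqref{limit} with $\rho=0$. The mean displayed there is a multiple of $c=\lim\n h^{d+4}$, and (A7) forces $c=0$ (Lemma \ref{exponents}). By the converse above, we therefore obtain that assertion in every case in which it is true.

\subsection{Prediction}

To predict a bounded stationary field $(\xi_\ibf)$ at a site $\ibf_0$, one takes $Y_\ibf=\xi_\ibf$ and lets $X_\ibf$ list the values at $d$ prescribed neighbors of $\ibf$. The predictor is $\mu_{p,\nbf}(X_{\ibf_0})$. Corollary \ref{l1} with $X^*=X_{\ibf_0}$ gives its $L_1$ consistency, which is Corollary 2(i) of \cite{DT}. Theorem \ref{clt} concerns a fixed $x$, and we make no claim about the limit law at a random point.

\section{Two counterexamples}

\noindent\textbf{The term $\rho$ cannot be dropped.} Let $W_\ibf$ be independent standard Gaussian vectors of $\R^{d+1}$, and let $\epsilon_\ibf\in\{0,1\}$ be independent fair coins, independent of the $W_\ibf$. With $\mathbf e=(1,0,\dots,0)$, put
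\[
(X_\ibf,Y_\ibf)=W_{\ibf+\epsilon_\ibf\mathbf e},\qquad h=\n^{-1/(d+2)}.
\]
This field is stationary with standard Gaussian marginal, and sets of sites at distance greater than $1$ are independent. We may thus take $D=1$, $\phi\equiv1$, $\chi=\one_{[0,1]}$ and $\beta$ so large that $\theta_1<d+2$. All the hypotheses of \cite[Theorem 3]{DT} then hold; in their (C1) and (C2), take $\gamma$ close to $1$ and $q=\lceil\log\n\rceil$.

The sites $\ibf$ and $\ibf+\mathbf e$ use the same vector $W$ with probability $1/4$, and independent vectors otherwise. Since $\E U_\ibf=0$, we get $\E U_\ibf U_{\ibf\pm\mathbf e}=\frac14\E U_\ibf^2$, and the other lags contribute nothing. Hence $\rho_\nbf\to\sigma^2/2$, and the limiting variance is $3/2$ times the one stated in \cite{DT}.

Without ties, such a failure is exceptional: if $\Pb(X_\ibf=X_\jbf)=0$ for $\ibf\ne\jbf$, then $\rho_\nbf\to0$ for almost every $x\in S$, whatever $D$ is. To see this, fix $\kbf\neq0$ and let $g_l$ be the density of the measure $B\mapsto\Pb(X_\ibf\in B,\ \|X_{\ibf+\kbf}-X_\ibf\|\le1/l)$, $l\in\mathbb N^*$. Since $K$ has compact support, Lebesgue's differentiation theorem gives $\limsup h^{-d}\E|U_\ibf U_{\ibf+\kbf}|\le\|K\|_\infty\inf_lg_l(x)$ almost everywhere. This infimum vanishes almost everywhere because $\int g_l\to0$.

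\medskip
\noindent\textbf{Corollary \ref{l1} needs some moment condition.} Take independent sites, with $X$ Gaussian and $Y$ Cauchy and independent of $X$. Let $S$ be a ball and $K(0)>0$. With positive probability, $X_\nbf$ lies in $S$ and is the only design point in its kernel window. This event is independent of $Y_\nbf$, and on it $|\mu_{p,\nbf}(X_\nbf)-Y_\nbf|\le Ch$. So the estimation error is not integrable.

\section{Appendix}

The letter $C$ stands for constants that do not depend on $\nbf$, and inequalities are meant for $\min_kn_k$ large. Under \eqref{mix1} we put $\kappa=0$, so that $\phi(2,\n)\le C\n^\kappa$ in both cases. One radius $m$ is used throughout:
\[
m=h^{-1/(2N)},\qquad M=2\|K\|_\infty(4m+1)^N\le Ch^{-1/2},\qquad\alpha_\nbf=\phi(2,\n)\chi(m)\le C\n^\kappa h^{\beta/(2N)}.
\]

\begin{lem}\label{exponents}
We have $h=o(\Omega_\nbf)$, $\n h^{d+4}\to0$, $\n h^{d+1}\to\infty$ and $M\Omega_\nbf\to0$. Moreover, for some $\delta\in(0,1)$,
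\[
\alpha_\nbf\le Ch^{(d+1)(d+3)}\,\n^{-1-\delta}.
\]
\end{lem}

\noindent\textbf{Proof of Lemma \ref{exponents}.} Assumption (A7) says that $h=o(\Omega_\nbf)$. It gives $h^{d+2}\le\log\n/\n$, whence $\n h^{d+4}\le h^2\log\n\to0$.

Let $\theta$ be $\theta_1$ under (A9) and $\theta_3$ under (A10). The corresponding exponent $\theta_2$ or $\theta_4$ is less than $-1$, so $\n h^\theta/\log\n\to\infty$. As $\theta>d+1$, we get $\n h^{d+1}/\log\n\to\infty$, and so $M\Omega_\nbf\to0$.

Comparison with (A7) also shows that $\theta<d+2$. This reads $\beta/(2N)>(d+2)(d+3)$ under (A9), and $\beta/(2N)>(d+2)(d+3+\kappa)-1$ under (A10). In both cases,
\[
\nu:=\beta/(2N)-(d+1)(d+3)>(d+2)(1+\kappa).
\]
Therefore $\n^\kappa h^\nu\le\n^\kappa(\log\n/\n)^{\nu/(d+2)}\le\n^{-1-\delta}$ for some $\delta\in(0,1)$.\eop

Let $x\in S$ and let $\ell:\R\to[-1,1]$ be a Borel function. Both may depend on $\nbf$, and the bounds below are uniform in them. Define
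\[
\zeta_\ibf=K\Big(\frac{x-X_\ibf}h\Big)\ell(Y_\ibf),\quad Z_\ibf=\zeta_\ibf-\E\zeta_\ibf,\quad T=\sum_{\ibf\in\In}Z_\ibf,\quad v=\sum_{\ibf\sim\jbf}\E Z_\ibf Z_\jbf,\quad\bar v=\sum_{\ibf\sim\jbf}\E|Z_\ibf Z_\jbf|.
\]
The last two sums run over the ordered pairs of sites of $\In$ with $\|\ibf-\jbf\|\le m$, including $\ibf=\jbf$. There are at most $C\n M$ such pairs. We have $|Z_\ibf|\le2\|K\|_\infty$ and $\E|\zeta_\ibf|\le Ch^d$. Hence $\E|Z_\ibf Z_\jbf|\le Ch^d$ for every pair, and (A2) gives $\E|Z_\ibf Z_\jbf|\le Ch^{2d}$ when $\|\ibf-\jbf\|>D$. Since $Mh^d\to0$ and each fixed lag occurs $\n(1+o(1))$ times in $\In$,
\begin{equation}\label{var}
\bar v\le C\n h^d,\qquad\frac v{\n h^d}=h^{-d}\sum_{\|\kbf\|\le D}\E\zeta_\ibf\zeta_{\ibf+\kbf}+o(1).
\end{equation}

The next lemma is the only place where mixing is used. We need the covariance inequality \cite[Theorem A.5]{hh}: bounded real variables $V,V'$, measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, satisfy $|\mathrm{Cov}(V,V')|\le4\alpha\|V\|_\infty\|V'\|_\infty$. For a complex variable we apply it to the real and imaginary parts.

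\begin{lem}\label{stein}
Let $G:\R\to\mathbb C$ be of class $C^1$, with $|G|\le1$ and $|G'|\le1/M$. Let $\omega(s)$ be the supremum of $|G'(s_1)-G'(s_2)|$ over $s_1,s_2\in[s-M,s+M]$. Then
\[
\big|\E[TG(T)]-v\,\E G'(T)\big|\le2\bar v\,\E\omega(T)+C\n\alpha_\nbf.
\]
\end{lem}

\noindent\textbf{Proof of Lemma \ref{stein}.} Let $T_\ibf$ and $T_\ibf^*$ be the sums of the $Z_\jbf$, $\jbf\in\In$, over $\|\jbf-\ibf\|>m$ and over $\|\jbf-\ibf\|>2m$. Both lie in $[T-M,T+M]$, so
\[
\big|G(T)-G(T_\ibf)-(T-T_\ibf)G'(T_\ibf^*)\big|\le|T-T_\ibf|\,\omega(T).
\]
Multiplying by $Z_\ibf$, taking expectations and summing over $\ibf$, we obtain
\[
\Big|\E[TG(T)]-\sum_\ibf\E[Z_\ibf G(T_\ibf)]-\sum_{\ibf\sim\jbf}\E[Z_\ibf Z_\jbf G'(T_\ibf^*)]\Big|\le\bar v\,\E\omega(T).
\]
The sites in $T_\ibf$ are at distance more than $m$ from $\ibf$. If $\ibf\sim\jbf$, the sites in $T_\ibf^*$ are at distance more than $m$ from $\{\ibf,\jbf\}$. The covariance inequality thus gives
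\[
|\E[Z_\ibf G(T_\ibf)]|\le C\alpha_\nbf,\qquad
\big|\E[Z_\ibf Z_\jbf G'(T_\ibf^*)]-\E[Z_\ibf Z_\jbf]\,\E G'(T_\ibf^*)\big|\le C\alpha_\nbf/M.
\]
These errors add up to at most $C\n\alpha_\nbf$. Finally, replacing each $\E G'(T_\ibf^*)$ by $\E G'(T)$ costs at most $\bar v\,\E\omega(T)$ in total.\eop

\begin{prop}\label{tail}
There is a constant $A$ such that $\Pb(|T|\ge A\n h^d\Omega_\nbf)\le Ch^{(d+1)(d+2)}\,\n^{-1-\delta}$.
\end{prop}

\begin{prop}\label{normal}
Let $b=\sqrt{\n h^d}$. If $v/b^2\to\tau$, then $\tau\ge0$ and $T/b\law\mathcal N(0,\tau)$.
\end{prop}

\noindent\textbf{Proof of Proposition \ref{tail}.} Put $\lambda=\Omega_\nbf$ and $a=A\n h^d\Omega_\nbf$, so that $\lambda a=A\log\n$ and $\lambda M\le1$. Take
\[
G(s)=\frac1{1+e^{\lambda(a-s)}}.
\]
Since $0\le G'\le\lambda G$, we have $G\le eG(s)$ on $[s-M,s+M]$, and hence $\omega\le e\lambda G$. By \eqref{var} we can fix $A\ge2d+8$ such that $(1+2e)\lambda\bar v\le a/2$. Lemma \ref{stein} then yields
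\[
\E[(T-a/2)\,G(T)]\le C\n\alpha_\nbf.
\]
On the other hand, for every real $s$,
\[
(s-a/2)\,G(s)\ge\frac a4\,\one_{\{s\ge a\}}-\frac1\lambda e^{-\lambda a/2}.
\]
For $s\ge a/2$, this holds because $G\ge0$ everywhere and $G\ge1/2$ on $[a,\infty)$. For $s<a/2$, use $G(s)\le e^{\lambda(s-a)}$ and $ze^{-\lambda z}\le1/\lambda$ with $z=a/2-s$. The last two displays and $h\le\Omega_\nbf$ give
\[
\Pb(T\ge a)\le\frac4{\lambda a}e^{-\lambda a/2}+\frac{C\n\alpha_\nbf}a\le\n^{-d-4}+C\alpha_\nbf h^{-d-1}.
\]
By Lemma \ref{exponents}, which includes $\n^{-1}\le h^{d+1}$, both terms have the required order. The same argument applies to $-T$.\eop

\noindent\textbf{Proof of Proposition \ref{normal}.} Write $\iota=\sqrt{-1}$ and $\varphi(t)=\E e^{\iota tT/b}$. Since $M/b\le M\Omega_\nbf\to0$, Lemma \ref{stein} applies to $G(s)=e^{\iota ts/b}$ for $t$ in any bounded interval, with $\omega\le2Mt^2/b^2$. After division by $b$, it reads
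\[
\Big|\varphi'(t)+\frac v{b^2}\,t\varphi(t)\Big|\le C\,\frac{Mt^2+\n\alpha_\nbf}b\longrightarrow0.
\]
So the derivative of $e^{\tau t^2/2}\varphi(t)$ tends to $0$ uniformly on bounded intervals, and $\varphi(t)\to e^{-\tau t^2/2}$. As $|\varphi|\le1$, we have $\tau\ge0$, and L\'evy's continuity theorem concludes.\eop

\noindent\textbf{Proof of Theorem \ref{rate}.} Choose $h^{d+2}$-nets of $S$ and $\mathcal V$, and add the point $y=+\infty$ to the second. The product grid can be taken with at most $Ch^{-(d+1)(d+2)}$ points. Apply Proposition \ref{tail} at each point, with $\ell=K_1((y-\cdot)/h)$. Outside an event of probability at most $C\n^{-1-\delta}$, we get $|\psi_\nbf-\E\psi_\nbf|\le A\Omega_\nbf$ on the grid. The functions $\psi_\nbf$, $g_\nbf$ and their expectations are Lipschitz with constant $Ch^{-d-1}$, so leaving the grid costs $O(h)$.

For the bias, Fubini's theorem gives, also for $y=+\infty$,
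\begin{equation}\label{mean}
\E\psi_\nbf(x,y)=\iint K(s)w(r)\,\psi(x-hs,y-hr)\,ds\,dr.
\end{equation}
By (A1) and (A3), both $g$ and $\psi(x,y)=g(x)F(0|x)+\int_0^yf(x,z)\,dz$ are Lipschitz near $S\times\mathcal V$. The bias is therefore $O(h)$ uniformly.

Since $h=o(\Omega_\nbf)$, outside the event above we have $|\psi_\nbf-\psi|+|g_\nbf-g|\le C\Omega_\nbf$ on $S\times\mathcal V$. Now $\inf_Sg>0$, $\Omega_\nbf\to0$ and $F_\nbf-F=[(\psi_\nbf-\psi)-F\,(g_\nbf-g)]/g_\nbf$. Hence
\begin{equation}\label{complete}
\Pb\Big(\sup_{S\times\mathcal V}|F_\nbf-F|>C\Omega_\nbf\Big)\le C\n^{-1-\delta}.
\end{equation}
As $\sum_\nbf\n^{-1-\delta}=(\sum_kk^{-1-\delta})^N<\infty$, the Borel--Cantelli lemma finishes the proof.\eop

\noindent\textbf{Proof of Theorem \ref{cons} and Corollary \ref{l1}.} By Dini's theorem, there is $L$ such that $\sup_SF(-L|x)<p<\inf_SF(L|x)$. Take $\mathcal V=[-L,L]$ and fix $\epsilon>0$. Outside the event in \eqref{complete}, we have $F_\nbf(-L|x)<p<F_\nbf(L|x)$ for all $x\in S$. Then $\mu_{p,\nbf}(x)\in\mathcal V$, and so $|F(\mu_{p,\nbf}(x)|x)-p|\le C\Omega_\nbf$. By (A8), $\sup_S|\mu_{p,\nbf}-\mu_p|<\epsilon$. Theorem \ref{cons} follows from the Borel--Cantelli lemma.

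Let $\Delta$ be the variable under the expectation in Corollary \ref{l1}. We always have $\Delta\le L+Ch+\max_{\ibf\in\In}|Y_\ibf|$, so $\E\Delta^2\le C\n$. We have just seen that $\Pb(\Delta\ge\epsilon)\le C\n^{-1-\delta}$. The Cauchy--Schwarz inequality gives $\E\Delta\le\epsilon+C\n^{-\delta/2}$.\eop

\noindent\textbf{Proof of Theorem \ref{clt}.} Write $\mu=\mu_p(x)$ and $b=\sqrt{\n h^d}$. Fix $t\ne0$, and take
\[
y_\nbf=\mu+t/b,\qquad\ell(y)=K_1\Big(\frac{y_\nbf-y}h\Big)-p.
\]
Then $R:=b^{-1}\sum_{\ibf\in\In}\zeta_\ibf=b\,g_\nbf(x)\,(F_\nbf(y_\nbf|x)-p)$. Since $F_\nbf(\cdot|x)$ is nondecreasing,
\begin{equation}\label{sandwich}
\Pb(R>0)\le\Pb\big(b(\mu_{p,\nbf}(x)-\mu)\le t\big)\le\Pb(R\ge0).
\end{equation}
It remains to find the limit law of $R=\E R+T/b$.

For the mean, let $H(x',y)=g(x')(F(y|x')-p)$, so that $H(x,\mu)=0$ and $\partial_yH=f$. Expand first in $y$ and then in $x'$. By (A1) and (A3), uniformly for $s$ and $r$ in the supports of $K$ and $w$,
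\[
H(x-hs,y_\nbf-hr)=-h\,g(x)\,s\cdot\nabla_xF(\mu|x)+(t/b-hr)\,f(x-hs,\mu)+O(h^2+b^{-2}).
\]
By \eqref{mean}, $\E R$ is $b$ times the integral of this expression against $K(s)w(r)$. The first term and the term in $hr$ integrate to zero by symmetry. Since $bh^2\to0$ and $b\to\infty$, we get $\E R\to tf(x,\mu)$.

For the variance, note that $\zeta_\ibf=U_\ibf$ unless $|Y_\ibf-\mu|\le|t|/b+Ch$. As $f$ is bounded, $\E|\zeta_\ibf-U_\ibf|=o(h^d)$. Both variables are bounded, so $\zeta$ can be replaced by $U$ in \eqref{var}. The lag $\kbf=0$ contributes
\[
h^{-d}\E U_\ibf^2=\int K^2(s)\,g(x-hs)\big[(1-2p)F(\mu|x-hs)+p^2\big]ds\longrightarrow g(x)^2\sigma^2,
\]
and the other lags contribute $g(x)^2\rho_\nbf$. Thus $v/b^2\to g(x)^2(\sigma^2+\rho)$.

Since $f(x,\mu)=g(x)f(\mu|x)>0$, Proposition \ref{normal} shows that $R\law f(x,\mu)(t-\Gamma)$, where $\Gamma$ has the law on the right of \eqref{limit}. As $t\neq0$, we have $\Pb(\Gamma=t)=0$ even if $\Gamma$ is degenerate. Both bounds in \eqref{sandwich} therefore tend to $\Pb(\Gamma\le t)$, which proves \eqref{limit}.

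For the converse, $\rho_\nbf$ is bounded, and the argument above applies along any sequence of multi-indices tending to infinity on which $\rho_\nbf$ converges. If \eqref{limit} holds, every limit point of $\rho_\nbf$ must then equal $\rho$.\eop

\end{document}
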